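# The recycling process: learning a variational sampler in nearly as few parallel rounds as it takes to run it

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler with tunable parameters is usually trained by running it many times in succession, so training takes far longer than sampling. We show that parallel threads can almost close this gap. We are given a Markov kernel that is reversible for a target $P$, a variational approximation $Q$ with $dQ/dP\le B$, and a finite family $\mathcal A$ of candidate flows, bounded by $B$, that steer the moves of the kernel. The *recycling process* is a rejection sampler that carries its rejected proposals along flows which it chooses as it runs. After $T+2$ rounds on $(BT)^{O(1)}\log(2|\mathcal A|)$ threads, its total variation error is at most $\delta+O(\ell\log B/T)$, where $\delta$ and $\ell$ are the error and mean length of any one candidate. In the worst case the first term is optimal, and the second is optimal up to the logarithm. With slightly fewer than $\log|\mathcal A|$ calls in total, nearly $\ell^2$ rounds can be necessary. We count only calls to the kernel and to $Q$, and the computation between rounds may be very large. As an application, we obtain an unbiased occlusion process whose expected fraction of unoccluded states obeys the same bound.

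## 1 Introduction

The occlusion process of Hird and Maire (2024) runs a Markov chain on one thread and rejection samplers on all the others. The rejection samplers propose from a variational approximation $Q$. Their output replaces states of the chain in the regions where the target $P$ is not much larger than $Q$. Where $Q$ misses the mass of $P$, no number of threads helps. Hird and Maire suggest learning the variational distribution while the process runs.

The obstacle is time. A trainable sampler that reaches the missing mass by local moves needs some number $\ell$ of steps to get there. Training normally alternates complete runs with parameter updates, so each update costs $\ell$ steps of waiting. One could instead run every parameter value at once, but the number of values is exponential in the number of parameters.

We show that neither cost is necessary. Suppose that the kernel is reversible, that $dQ/dP\le B$, and that the candidate samplers are given as flows bounded by $B$. Then the best candidate can be matched, to a fixed accuracy, in $O(\ell\log B)$ rounds. The number of threads is polynomial in $B$ and logarithmic in the number of candidates. The number of rounds does not depend on the size of the family or on the mixing time of the kernel. No candidate need be correct, and all but one may be arbitrarily bad.

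The method keeps the proposals that a rejection sampler would throw away. Each one waits at a random *height* until a flow is strong enough to move it, and is then tested again. However the flow changes, the heights stop any part of the space from being oversampled. The only possible failure is that too few proposals are accepted, and we prevent this by solving one zero-sum game per round.

General methods for parallelising Markov chain Monte Carlo (MCMC) have limited returns. Averaging independent chains leaves the burn-in unchanged (Rosenthal, 2000). Prefetching gains a logarithmic factor (Brockwell, 2006), and multiproposal random walks on strongly log-concave targets gain at most a polylogarithmic one (Pozza and Zanella, 2025). Polynomial gains are known for particular dynamics on $\mathbb R^d$ (Anari et al., 2024; Pozza and Zanella, 2026). We measure cost as in the lower bounds of Dogariu (2026), by rounds of oracle calls with free computation in between.

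Describing a sampler by its flow is classical (Lovász and Winkler, 1998; Chen et al., 1999). Generative flow networks learn such flows (Bengio et al., 2021), and the error of a fixed flow is known to be controlled by its imbalance; see Brunswic (2026) and the references there. Our bound $B$ plays the role of coverability in reinforcement learning, where Amortila et al. (2024) learn from successive batches of complete episodes.

The closest method in spirit is annealed flow transport (Arbel et al., 2021), which also trains in a single pass. It is given a path of intermediate distributions and fits a transport between each consecutive pair. We are given no such path. Our candidates may take unrelated routes, and a wrong one may look perfect until its last step.

### 1.1 Notation

The state space $\mathsf X$ is standard Borel and $K$ is a $P$-reversible Markov kernel. We write $w:=dQ/dP$ and assume that $w\le B$ for a known integer $B\ge2$. This is an upper bound on $Q$ only, so $Q$ may miss whole modes. For example, $Q$ may be $P$ restricted to a region of mass at least $1/B$.

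We write $\mu(f)$ for an integral and $f\mu$ for the measure with density $f$ with respect to $\mu$. The *intensity* of a random collection of points is its expected counting measure. The relaxation time $t_{\rm rel}\le\infty$ is the inverse of the right spectral gap of $K$.

A *call* draws from $Q$, or from $K(x\to\cdot)$ at a chosen $x$. It also reports $w$ at the drawn state, up to a fixed unknown factor. In one *round*, $p$ threads make at most one call each. The *error* of an algorithm is the total variation distance between $P$ and the law of its output. All constants in $O(\cdot)$ are absolute.

### 1.2 Paper Structure

Section 2 defines flows and the recycling process. Section 3 states the main result, Theorem 4, followed by lower bounds and two applications. Section 4 explains how the flows are chosen and how the process is simulated. Section 5 discusses what remains open. All proofs are in Appendix A.

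## 2 The recycling process

### 2.1 Flows

**Definition 1.** A *flow* is a measurable function $a:\mathsf X^2\to[1,B]$. We set
$$\mathrm{out}_a(x):=\int a(x,y)K(x\to dy),\qquad \mathrm{in}_a(x):=\int a(y,x)K(x\to dy),\qquad g_a:=1+\mathrm{out}_a .$$
Its *defect*, *length* and *entropic length* are
$$\delta(a):=P\big((w+\mathrm{in}_a-g_a)_+\big),\qquad \ell(a):=P(g_a),\qquad \ell^*(a):=\ell(a)+P\Big(g_a\log_+\frac{g_a}{\ell(a)}\Big).$$

Since $2\le g_a\le B+1$, we have $\ell^*\le(1+\log B)\ell$. Jensen's inequality under $g_aP/\ell$, together with $\log(1+s^2)\le s$, also gives $\ell^*\le2\|g_a\|_{L^2(P)}$.

The defect and length measure the error and running time of a sampler.

**Proposition 2.** *Let $X_0\sim Q,X_1,\dots,X_\tau$ be any random finite path, not necessarily Markov. Suppose that the intensity of its transitions $(X_t,X_{t+1})$ has density $a-1\le B-1$ with respect to $P(dx)K(x\to dy)$. Then $a$ is a flow with*
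$$\delta(a)=\|\mathrm{Law}(X_\tau)-P\|_{TV},\qquad \ell(a)=2+\mathbb E[\tau].$$

For a proof see Section A.1.1.

### 2.2 Recycling rejected proposals

We do not know the normalising constant of $w$, so we work with a guess $v=w/\kappa$, where $\kappa>0$. Thus $v=dQ/d\tilde P$ for $\tilde P:=\kappa P$. A rejection sampler gives a proposal $y$ a height that is uniform on $(0,v(y))$ and accepts it if the height is at most $1$. This reproduces $\tilde P$ only where $v\ge1$. We use the rejected proposals to supply the rest of the space.

Let $e_a:=(v+\mathrm{in}_a-g_a)_+$. On the space $\mathsf E:=\mathsf X\times(1,B+1]$ of positions and heights, define
$$\Pi:=\tilde P\otimes\mathrm{Leb},\qquad G_a:=\{(x,u)\in\mathsf E:u\le g_a(x)\}.$$

**Algorithm 1 (one run of the recycling process).** Start with no particles. For $t=1,\dots,T$, given a flow $a=a_t$:

1. Move each waiting particle $(x,u)\in G_a$ to a position drawn from $a(x,y)K(x\to dy)/\mathrm{out}_a(x)$. Leave the others unchanged.
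2. Draw one new particle from $Q$.
3. Give each new or moved particle, at its position $y$, a fresh height $u$ that is uniform on $(0,g_a(y)+e_a(y))$. The particle is *accepted* if $u\le1$, it *waits* if $1<u\le g_a(y)$, and otherwise it is *discarded*.

Accepted and discarded particles leave the run. We allow the flows $a_t$ to be random, independently of each other and of the other randomness in the run. Let $\omega_t$ be the intensity of the waiting particles after step $t$. Let $\nu_t^a$ be the intensity of the positions accepted at step $t$ if that step uses $a$, and set $\eta_t^a:=1_{G_a}(\nu_t^a\otimes\mathrm{Leb})$.

**Proposition 3.** *For every $\kappa>0$, every $t$ and every flow $a$, we have $\nu_t^a\le\tilde P$ and $\omega_t\le\Pi$. If step $t$ uses $a$, it discards $\nu_t^a(e_a)$ particles on average. Moreover*
$$\omega_t=\mathbb E\big[1_{G_{a_t}^c}\,\omega_{t-1}+\eta_t^{a_t}\big].\tag{1}$$

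The proof is in Section A.1.2. A uniformly chosen particle is accepted according to the sub-probability measure
$$\bar\nu:=\frac1T\sum_{t=1}^T\mathbb E[\nu_t^{a_t}]\le\kappa P .$$
Let $\alpha:=\bar\nu(1)$ be the acceptance rate. The law $\bar\nu/\alpha$ of an accepted particle and the target $P$ both dominate $\bar\nu/\kappa$. Their distance is therefore at most $1-\alpha/\kappa$, and our task is to make the *score* $\alpha/\kappa$ close to one.

## 3 Theoretical properties of the recycling process

### 3.1 An oracle inequality

**Theorem 4.** *Let $B,T\ge2$ be integers and let $\mathcal A$ be a finite family of flows. There is an algorithm, depending only on $\mathcal A$, $B$ and $T$, that uses $T+2$ rounds and $(BT)^{O(1)}\log(2|\mathcal A|)$ threads, with the following property. For every $P$, every $P$-reversible $K$ and every $Q$ with $dQ/dP\le B$, its error is at most*
$$\varepsilon_T:=\min_{b\in\mathcal A}\left\{\delta(b)+\frac{2\ell^*(b)+8}{T}\right\}.$$

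The algorithm is described in Section 4 and the proof is in Section A.3.1.

For comparison, suppose that we were handed the best sampler and stopped it after $T$ steps. Markov's inequality would bound its error by $\delta+\ell/T$. Having to find the sampler replaces $\ell$ by $2\ell^*+8$. This costs a factor $O(\log B)$ in general, and only a constant factor when $\|g_b\|_{L^2(P)}=O(\ell(b))$.

A bounded family that is Lipschitz in $d$ real parameters, in the supremum norm, can be replaced by a finite net. The number of threads is then linear in $d$, up to logarithms.

### 3.2 Lower bounds

The following bounds hold for all algorithms. They remain valid if a call may also evaluate the densities of $P$ and $Q$ at an arbitrary point.

**Theorem 5.** *Fix $p\ge1$ and $T\ge2$. In each case below there are a family $\mathcal A$ and a set of problems $(P,K,Q)$ with $w\le2$. Each problem has a flow in $\mathcal A$ with the stated parameters. Every algorithm with $p$ threads and $T$ rounds has at least the stated error on one of the problems.*

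1. *Let $|\mathcal A|=1$, $B=4T+1$, $0\le\delta\le1/4$ and $2<\ell\le2+T/4$. The error is at least $\delta+(\ell-2)/(2T+1)$.*
2. *Let $q$ be a multiple of $16$ with $T\le q^2/(512\log(32p^2T^2))$. Let $B=q+1$, $\delta=0$, $\ell=2+q/4$ and $\log|\mathcal A|=O(pT\log(qpT))$. The error is at least $1/8$.*
3. *Let $|\mathcal A|=1$, $B\ge8pT+1$, $\delta=0$ and $\ell=5/2$. The error is at least $1/4$.*

For a proof see Section A.3.2. Part 1 shows that Theorem 4 has the right constant in front of $\delta$, and the right second term up to $O(\log B)$. Part 2 shows that the dependence of the threads on $\log|\mathcal A|$ is essentially necessary: its problems take $O(q)$ rounds with the threads of Theorem 4, but nearly $q^2$ rounds with too few. Part 3 shows that the total number of calls must grow at least linearly in $B$.

### 3.3 The occluded estimator

The accepted particles are exact draws from $P$ restricted to a randomised region. Membership of this region can be tested by running the process backwards, so the particles can occlude a Markov chain without introducing bias.

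**Corollary 6.** *In the setting of Theorem 4, let $X_1,\dots,X_n$ be a stationary chain with kernel $K$, independent of the algorithm. With $n$ times as many threads and $T+2$ further rounds, we can occlude some of its states to obtain $Z_1,\dots,Z_n$. Each $Z_i$ has law exactly $P$, and each $X_i$ is left unoccluded with probability at most $\varepsilon_T$. For every measurable $f:\mathsf X\to[0,1]$,*
$$\mathrm{Var}\Big(\frac1n\sum_{i=1}^nf(Z_i)\Big)\le\frac{\mathrm{Var}_P(f)}n+\varepsilon_T\min\Big\{1,\frac{2t_{\rm rel}}n\Big\}.$$

The proof is in Section A.3.3. Take $T=n$, which keeps the number of rounds of order $n$. If some $b\in\mathcal A$ has zero defect, the variance is $O(\ell^*(b)/n)$, however slowly the chain mixes.

### 3.4 Burn-in

Short flows exist whenever there is a spectral gap. Let $V$ be the mean-zero solution of the Poisson equation $(I-K)V=w-1$. The next result needs only a family of real functions, one of which approximates $V$. Nothing in the family has to be sampled from or normalised.

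**Corollary 7.** *Suppose that $w\le M$ and $1\le t_{\rm rel}<\infty$, with $M$ and $t_{\rm rel}$ known. Let $0<\varepsilon\le1/2$ and let $\mathcal U$ be a finite family of measurable functions.*

1. *If $\|U-V\|_{L^2(P)}\le\varepsilon$ for some $U\in\mathcal U$, then error $O(\varepsilon)$ is attainable in $O(\sqrt{Mt_{\rm rel}}/\varepsilon)$ rounds on $(Mt_{\rm rel}/\varepsilon)^{O(1)}\log(2|\mathcal U|)$ threads.*
2. *If only $\|U-V\|_{L^2(P)}\le\sigma\varepsilon$, for a known $\sigma\in[1,t_{\rm rel}]$, then it is attainable in an expected $O(\sqrt{M\sigma t_{\rm rel}}\,\varepsilon^{-1}\log(2p))$ rounds on $p=(Mt_{\rm rel}/(\sigma\varepsilon))^{O(1)}\log(2|\mathcal U|)$ threads.*

For a proof see Section A.3.4. Theorem 4 can gain much more than a square root, because a narrow bottleneck raises $t_{\rm rel}$ and $B$ but need not raise $\ell$.

## 4 Simulation of the recycling process

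### 4.1 Choosing the flows

Changing the flow can leave particles stranded at heights that no later flow reaches. The following heuristic explains why this loss can be controlled. If the good candidate were drawn from a known prior, we could follow its posterior mean, which is a martingale. The stranded particles would lie below the running maximum of $g_{a_t}$, and Doob's $L\log L$ inequality would bound their number in terms of $\ell^*$.

We have no prior, and we do not know the density of the particles. Our proof combines the pathwise view of Doob's inequality (Acciaio et al., 2013) with the minimax argument behind approachability and calibration (Blackwell, 1956; Foster and Vohra, 1998). As in multicalibration (Hébert-Johnson et al., 2018), measures are compared only through a limited family of tests.

Fix an integer $c\ge2$ and let $j:=9B^4T^4$. For $b\in\mathcal A$ define $\Phi_b:\mathsf E\to[0,B]$ by
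$$\Phi_b(x,u):=\begin{cases}1,&u\le c,\\ (2g_b(x)/u-1)_+,&u>c.\end{cases}$$
A *test at step $t$* is the indicator of an intersection of at most $T-t$ sets $G_a^c$, where each $a$ is an average of $j$ members of $\mathcal A$, with repetition allowed. The empty intersection gives the constant $1$. Let $\mathcal C_t$ be the finite set of pairs $(b,\chi)$, where $b\in\mathcal A$ and $\chi$ is a test at step $t$.

An *action* is a tuple $z=((b_1,\chi_1),\dots,(b_j,\chi_j))\in\mathcal C_t^j$. Write $a$, $\chi_z$ and $\Phi_z$ for the averages of the $b_i$, the $\chi_i$ and the $\Phi_{b_i}$. The action instructs the run to use the flow $a$. By convexity, $\Phi_z\ge1$ on $G_a$. Hence
$$\lambda_z:=1_{G_a}\frac{\chi_z}{\chi_z+\Phi_z-1}\qquad(0/0:=0)$$
takes values in $[0,1]$, and
$$1_{G_a}\big[(1-\lambda_z)\chi_z-\lambda_z(\Phi_z-1)\big]=0.\tag{2}$$

A *plan* for step $t$ is a distribution on actions. Each run draws its action $z_t$, with flow $a_t$, independently from the plan. We keep a *ledger* of the space that has been occupied:
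$$H_0:=0,\qquad H_t:=\mathbb E\big[(1-\lambda_{z_t})H_{t-1}+\lambda_{z_t}\eta_t^{a_t}\big].\tag{3}$$
By Proposition 3 and induction, $0\le H_t\le\Pi$. The game at step $t$ has loss matrix
$$\Gamma_t(z;b,\chi):=(\eta_t^a-H_{t-1})\Big(1_{G_a}\big[(1-\lambda_z)\chi-\lambda_z(\Phi_b-1)\big]\Big)+\nu_t^a(e_a-e_b).\tag{4}$$
The worst-case loss of the plan is $\gamma_t:=\max_{(b,\chi)\in\mathcal C_t}\mathbb E[\Gamma_t(z_t;b,\chi)]$.

**Lemma 8.** *For any plans and every $b\in\mathcal A$,*
$$T(1-\alpha)\le T\tilde P(e_b)+\Pi(\Phi_b)+\sum_{t=1}^T\gamma_t .$$

**Lemma 9.** *Let $1\le\kappa\le2$. Whichever plans were used before step $t$, some plan for step $t$ has $\gamma_t\le T^{-2}$.*

The proofs are in Sections A.2.1 and A.2.2. The matrix $\Gamma_t$ involves no particle movements after step $t$, which is why one pass suffices.

### 4.2 Reduction to finitely many moves

Algorithm 1 uses integrals against $K$. We make these finite sums by passing to a tree-indexed Markov chain (Benjamini and Peres, 1994).

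Let $m:=B^4T^2$. Let $\mathbb T$ be the group freely generated by involutions $s_1,\dots,s_m$, viewed as an $m$-regular tree with edges $\{o,os_i\}$ and rooted at the identity. A lifted state is a labelling $\xi:\mathbb T\to\mathsf X$. Under $P'$ the root label has law $P$, and each child's label is drawn by $K$ from its parent's. Define $Q'$ in the same way, with root law $Q$. The kernel $K'$ replaces $\xi$ by $\xi(s_i\,\cdot)$ for a uniform $i$. Flows act on lifted states through their root labels.

**Lemma 10.** *The kernel $K'$ is $P'$-reversible, and $dQ'/dP'$ is $w$ evaluated at the root. Lifting increases $\delta(a)+2\ell^*(a)/T$ by at most $1/T$, for every flow $a$.*

For a proof see Section A.2.3. We run the process on the lifted space and report root labels. Each particle has its own tree, which we reveal only as far as distance two from its position.

### 4.3 Implementation and computational cost

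A run provides unbiased versions of the measures in (4). If $Y$ is its new particle at step $t$, set
$$\hat\nu_t^a(dy):=\frac1{g_a(y)+e_a(y)}\bigg[\mathrm{Dirac}_Y(dy)+\sum_{\text{waiting }(x,u)\in G_a}\frac{a(x,y)K'(x\to dy)}{\mathrm{out}_a(x)}\bigg].$$
Let $\hat\eta_t^a:=1_{G_a}(\hat\nu_t^a\otimes\mathrm{Leb})$. Define $\hat H_t$ by (3), using $\hat\eta$ and the run's own action, with no expectation. Substituting these measures in (4) gives a matrix $\hat\Gamma_t$, which can be computed from the revealed labels before step $t$ is taken.

**Algorithm 2 (the recycling process with learned flows).** Draw $X_0\sim Q$. Consider all pairs $(i,c)$ of integers with $0\le i\le\lceil2T\log(BT)\rceil$ and $2\le c\le2B+2$. The pair $(i,c)$ uses the computable guess
$$v=B(1+1/T)^{-i}\,w/w(X_0),\qquad\text{so that}\qquad\kappa=(1+1/T)^i\,w(X_0)/B.$$

1. For every pair, start $T+2$ independent batches of $N$ runs. All pairs and runs advance simultaneously.
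2. Before step $t$, average $\hat\Gamma_t$ over batch $t$, and retire that batch. Use a minimax strategy of the averaged matrix as the plan for step $t$ in the remaining batches of that pair.
3. Estimate $\alpha$ by the acceptance rate $\hat\alpha$ of batch $T+1$. Select the pair that maximises $\hat\alpha(1+1/T)^{-i}$.
4. In batch $T+2$ of the selected pair, mark one uniformly chosen particle per run. Return the accepted marked particle from the lowest-numbered run. If there is none, declare failure and return $X_0$.

One round draws all the roots, and two more reveal their surroundings. After each of the first $T-1$ steps, one round with at most $m^2$ calls per particle restores the view to distance two. This makes $T+2$ rounds on $N(BT)^{O(1)}$ threads.

## 5 Discussion

### 5.1 Summary

For a reversible kernel, a warm variational approximation and a finite family of bounded flows, learning a sampler needs at most a factor $O(\log B)$ more rounds than running the best candidate, in the worst case. The size of the family affects only the number of threads, and does so through its logarithm. The resulting samples can occlude a stationary chain without bias, whatever the quality of the family.

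### 5.2 Extensions

Theorem 4 concerns rounds and calls, and Algorithm 2 is not a practical method. The exponent in the thread count is large, and the matrix games have size $(2|\mathcal A|)^{(BT)^{O(1)}}$. It would be useful to find families for which the games can be solved in polynomial time.

We do not know whether $\ell^*$ can be replaced by $O(\ell)$ with polynomially many threads. We also require each candidate to be given by its flow, which makes its imbalance locally checkable. We have no corresponding result for candidates that can only be simulated.

## Appendix A: Proofs

### A.1 Proofs for Section 2

#### A.1.1 Proof of Proposition 2

The departures of the path have intensity $(\mathrm{out}_a-1)P$. By reversibility its arrivals have intensity $(\mathrm{in}_a-1)P$. Hence $\mathbb E[\tau]=P(\mathrm{out}_a)-1=\ell(a)-2$.

The law of $X_\tau$ is $Q$ plus arrivals minus departures, so it has density $w+\mathrm{in}_a-\mathrm{out}_a$. Its distance from $P$ is $P((w+\mathrm{in}_a-\mathrm{out}_a-1)_+)=\delta(a)$. ∎

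#### A.1.2 Proof of Proposition 3

We have $\omega_0=0$. Suppose that $\omega_{t-1}\le\Pi$ and that step $t$ uses $a$. The heights in $G_a$ above $x$ form an interval of length $\mathrm{out}_a(x)$. The moving particles therefore depart with intensity at most $\mathrm{out}_a\tilde P$. By reversibility they arrive with intensity at most
$$\int_{x\in\mathsf X}\tilde P(dx)\,a(x,y)K(x\to dy)=\mathrm{in}_a(y)\tilde P(dy).$$

Let $A$ be the intensity of the moved and new particles together. Then $A\le(v+\mathrm{in}_a)\tilde P\le(g_a+e_a)\tilde P$. After heights are assigned, these particles have intensity $(A/(g_a+e_a))\otimes\mathrm{Leb}$ on $\{0<u<g_a+e_a\}$.

Restricting to $u\le1$ gives $\nu_t^a=A/(g_a+e_a)\le\tilde P$. Restricting to $u>g_a$ gives mass $\nu_t^a(e_a)$. Restricting to $G_a$ gives $\eta_t^a\le1_{G_a}\Pi$. The unmoved particles have intensity $1_{G_a^c}\omega_{t-1}\le1_{G_a^c}\Pi$. Since $a_t$ is independent of the past, averaging over it gives (1) and $\omega_t\le\Pi$. ∎

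### A.2 Proofs for Section 4

#### A.2.1 Proof of Lemma 8

Fix $b\in\mathcal A$. For a test $\chi$ at step $t$, let
$$R_t(\chi):=(\omega_t-H_t)(\chi)+H_t(1-\Phi_b)+\sum_{s\le t}\mathbb E\big[\nu_s^{a_s}(e_{a_s}-e_b)\big].$$
Write $a=a_t$ and $\lambda=\lambda_{z_t}$. Both $\lambda$ and $\eta_t^a$ vanish outside $G_a$, so (1) and (3) give
$$\omega_t-H_t=\mathbb E\big[1_{G_a^c}(\omega_{t-1}-H_{t-1})+1_{G_a}(1-\lambda)(\eta_t^a-H_{t-1})\big],$$
$$H_t-H_{t-1}=\mathbb E\big[1_{G_a}\lambda\,(\eta_t^a-H_{t-1})\big].$$
Consequently
$$R_t(\chi)=\mathbb E\big[R_{t-1}(\chi1_{G_a^c})+\Gamma_t(z_t;b,\chi)\big].$$
The function $\chi1_{G_a^c}$ is a test at step $t-1$, and $R_0=0$. By induction $R_T(1)\le\sum_t\gamma_t$, which reads
$$\omega_T(1)+\sum_t\mathbb E[\nu_t^{a_t}(e_{a_t})]\le H_T(\Phi_b)+\sum_t\mathbb E[\nu_t^{a_t}(e_b)]+\sum_t\gamma_t .$$
The left side is the expected number of particles that are still waiting or were discarded, which is $T(1-\alpha)$. On the right, use $H_T\le\Pi$ and $\nu_t^{a_t}\le\tilde P$. ∎

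#### A.2.2 Proof of Lemma 9

By von Neumann's minimax theorem, it suffices to find a random action with expected loss at most $T^{-2}$ against each given distribution $\mu$ on $\mathcal C_t$. Let $z$ consist of $j$ independent draws from $\mu$.

Let $\bar\chi,\bar\Phi,\bar e$ be the means of $\chi,\Phi_b,e_b$ under $\mu$, and let $e_z$ be the average of the $e_{b_i}$. By convexity $e_a\le e_z$. Averaging (4) over $\mu$ and subtracting (2) gives
$$\int\Gamma_t(z;\cdot)\,d\mu\le(\eta_t^a-H_{t-1})\Big(1_{G_a}\big[(1-\lambda_z)(\bar\chi-\chi_z)-\lambda_z(\bar\Phi-\Phi_z)\big]\Big)+\nu_t^a(e_z-\bar e).$$
Both $\eta_t^a$ and $H_{t-1}$ lie between $0$ and $\Pi$, and $\nu_t^a\le\tilde P$. The right side is therefore at most
$$\Pi\big(|\chi_z-\bar\chi|+|\Phi_z-\bar\Phi|\big)+\tilde P\big(|e_z-\bar e|\big).$$

These two measures do not depend on $z$, and they have masses $\kappa B$ and $\kappa$. At each point, $\chi_z$, $\Phi_z$ and $e_z$ are averages of $j$ independent variables in $[0,1]$, $[0,B]$ and $[0,2B]$ respectively. The expectation over $z$ is thus at most
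$$\frac{\kappa\,(B+B^2+2B)}{2\sqrt j}\le\frac{3B^2}{\sqrt j}=T^{-2}.\qquad∎$$

#### A.2.3 Proof of Lemma 10

By reversibility of $K$, the law $P'$ does not depend on which vertex is used as the root. Left multiplication by $s_i$ is an automorphism of the tree. Hence $\xi\mapsto\xi(s_i\,\cdot)$ is a $P'$-preserving involution, and a mixture of such maps is reversible. The measures $Q'$ and $P'$ have the same conditional law given the root label, which gives the density.

Given the root label $x$, the lifted $\mathrm{out}_a$ and $\mathrm{in}_a$ are each averages of $m$ independent variables in $[1,B]$, with means $\mathrm{out}_a(x)$ and $\mathrm{in}_a(x)$. Each has mean absolute error at most $B/(2\sqrt m)$. So $\ell$ is unchanged, and $\delta$ increases by at most $B/\sqrt m\le1/(2T)$.

The function $g\log_+(g/\ell)$ is $B$-Lipschitz on $[2,B+1]$. Hence $2\ell^*/T$ increases by at most $B^2/(T\sqrt m)\le1/(2T)$. ∎

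### A.3 Proofs for Section 3

#### A.3.1 Proof of Theorem 4

Fix $b\in\mathcal A$ and work on the lifted space.

*A good pair.* We have $Q(w<1/T)\le1/T$. Condition on a value of $X_0$ with $w(X_0)\ge1/T$. Every guess then has $\kappa\ge1/(BT)$. The smallest $\kappa$ is at most $1$ and the largest is at least $1$. So some pair has $1\le\kappa\le1+1/T$ and $c=\lceil2\ell(b)\rceil$. For this pair $v\le w$, and hence $\tilde P(e_b)\le\kappa\delta(b)$. Integrating over heights gives
$$\Pi(\Phi_b)\le\kappa\Big[c-1+2P\big(g_b\log_+(2g_b/c)\big)\Big]\le2\kappa\,\ell^*(b).$$

*Its plans.* Condition also on batches $1,\dots,t-1$, which fixes the earlier plans. The runs of batch $t$ are then independent and identically distributed. The proof of Proposition 3 shows that $\hat\nu_t^a$ has mean $\nu_t^a$. Each action is independent of the past of its run, so $\hat H_{t-1}$ has mean $H_{t-1}$. Therefore $\hat\Gamma_t$ is unbiased.

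The measures $\hat\nu_t^a$, $\hat\eta_t^a$ and $\hat H_{t-1}$ have masses at most $T/2$, $T$ and $T^2$. The entries of $\hat\Gamma_t$ are thus bounded in absolute value by $3BT^2$. Their number is $D=|\mathcal C_t|^{j+1}$, where $|\mathcal C_t|\le|\mathcal A|(|\mathcal A|^j+1)^T$. By Hoeffding's maximal inequality, the expected largest error in the averaged matrix is at most
$$3BT^2\sqrt{2\log(2D)/N}.$$
Since $\log(2D)=O(j^2T\log(2|\mathcal A|))$, some $N=(BT)^{O(1)}\log(2|\mathcal A|)$ makes this at most $T^{-2}$.

A minimax strategy of the averaged matrix loses at most the value of the true game plus twice the largest error. Lemma 9 therefore gives $\mathbb E[\gamma_t]\le3T^{-2}$. Now write $1-\alpha/\kappa=(\kappa-1)/\kappa+(1-\alpha)/\kappa$. By Lemma 8, the good pair satisfies
$$\mathbb E[1-\alpha/\kappa]\le\frac1T+\delta(b)+\frac{2\ell^*(b)}T+\frac3{T^2}\le\delta(b)+\frac{2\ell^*(b)+3}T .$$

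*Selection.* Step 3 maximises $\hat\alpha/\kappa$. There are $(BT)^{O(1)}$ pairs. By the same maximal inequality, we may take $N$ large enough that $\mathbb E[\max|\hat\alpha-\alpha|]\le1/(BT^2)$. As $\kappa\ge1/(BT)$, the expected score of the selected pair is at most $2/T$ below that of the good pair.

*Output.* Batch $T+2$ played no part in the plans or the selection. Given these, step 4 succeeds with probability $\beta=1-(1-\alpha)^N$, and it then returns a draw from $\bar\nu/\alpha$. Proposition 3 holds for every $\kappa$, so $\bar\nu\le\kappa P'$ and $\alpha\le\kappa$. The law of the output and $P'$ therefore both dominate $\beta\bar\nu/\kappa$. The error is at most $1-\beta\alpha/\kappa$, and for $N\ge BT^2$,
$$(1-\beta)\frac\alpha\kappa\le\frac{\alpha e^{-\alpha N}}\kappa\le\frac1{\kappa N}\le\frac1T .$$

Add $1/T$ for the event $w(X_0)<1/T$, and $1/T$ from Lemma 10 to return to the original $\delta$ and $\ell^*$. For the selected pair we obtain
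$$\mathbb E[1-\beta\alpha/\kappa]\le\varepsilon_T.\tag{5}$$
Passing to root labels does not increase the error. The rounds and threads were counted in Section 4.3. ∎

#### A.3.2 Proof of Theorem 5

*A common construction.* We disguise a small chain using the authentication scheme of Wegman and Carter (1981). Take a problem $(P^\circ,K^\circ,Q^\circ)$ on a finite set of *levels*, contained in a prime field $\mathbb F$. Let $h_2,h_3:\mathbb F\to\mathbb F$ be uniformly random functions. Let $h_1$ be a uniformly random polynomial of degree less than $k$, with $h_1=0$ if $k=0$.

The state with *tag* $s\in\mathbb F$ and level $i$ is
$$\big(s,\;y,\;yh_2(s)+h_3(s)\big)\in\mathsf X:=\mathbb F^3,\qquad y:=i+h_1(s).$$
Under $P$ and $Q$ the tag is uniform, and the level independently has law $P^\circ$ or $Q^\circ$. The kernel $K$ moves the level by $K^\circ$ and redraws the tag. All other points of $\mathsf X$ are null and are fixed by $K$.

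A flow on levels gives a flow on $\mathsf X$ through the value $y-h_1(s)$, extended by $1$ where this is not a level. It has the same defect and length. Let $\mathcal A$ contain this flow for each of the $|\mathbb F|^k$ possible polynomials.

Let $n:=pT$. In the *ideal experiment*, every point that has not been returned by a call is treated as null, and each returned state is encoded afresh. The real and ideal experiments can be coupled to agree unless one of two things happens. The first is that a newly drawn tag has been seen or named before, which has probability at most $n^2/|\mathbb F|$. The second is that the algorithm queries or outputs a non-null point that it was not given. A returned state reveals nothing about $h_2(s)$, or about $h_3$ at other tags, so each such guess succeeds with probability at most $1/|\mathbb F|$.

The total probability is at most $(n+1)^2/|\mathbb F|$. It remains to bound the chance that a set of levels is ever returned in the ideal experiment. A lower bound on the average error then holds for some choice of $(h_1,h_2,h_3)$.

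*Part 1.* Take $k=0$ and $\theta:=2(\ell-2)/(2T+1)\le1/4$. The levels are a path $0,1,\dots,2T$ and an isolated level of mass $\delta$. Each of $1,\dots,2T$ has mass $\theta/(2T)$. Level $0$ has the remaining mass and carries $Q^\circ$. Adjacent levels satisfy $P^\circ(i)K^\circ(i\to i')=\theta/(4T)$, and otherwise the chain holds.

Consider the path that draws a destination from $P^\circ$ and walks straight to it, staying at $0$ if the destination is isolated. By Proposition 2 it gives a flow with the stated parameters. In $T$ rounds only the levels $0,\dots,T-1$ can be returned. The others have mass strictly greater than $\delta+\theta/2$. Take $\mathbb F$ large enough.

*Part 2.* Take $k=n$, and take $|\mathbb F|$ between $\max\{q,16(n+1)^2\}$ and twice that number. Let $K^\circ$ be simple random walk on a cycle of length $q$, with $P^\circ$ uniform. Let $Q^\circ$ be uniform on an arc $A$ of $q/2$ levels. The path that walks $q/2$ steps clockwise with probability $1/2$, and otherwise stays put, gives the stated flow.

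The values of $h_1$ at $n$ distinct tags are independent and uniform. So in the ideal experiment the returned points are uniform and independent of their levels. The algorithm learns only whether each level lies in $A$.

Let $r:=q/16$. The levels at distance more than $2r$ from $A$ have mass $1/4$. If one is returned, then some returned state at distance exactly $r$ from $A$ has a descendant, through calls to $K$, whose net displacement from it is $\pm r$.

Fix a call. Modify the experiment so that all descendants of the state it returns are reported to lie outside $A$. If that state is at distance $r$ from $A$, the modification changes nothing until a descendant has displacement $\pm r$. In the modified experiment the increments below that state are independent of everything the algorithm sees, and hence of the genealogy. There are at most $n$ descendants, each at depth at most $T$. By Hoeffding's inequality, one of them has displacement $\pm r$ with probability at most $2ne^{-r^2/(2T)}$.

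Summing over the calls gives $2n^2e^{-q^2/(512T)}\le1/16$. The error is at least $1/4-1/16-1/16=1/8$.

*Part 3.* Take $k=0$ and two levels of equal mass, with switching probability $1/(B-1)$. Let $Q^\circ$ sit on the first. The path that switches with probability $1/2$ gives the stated flow. The second level is returned with probability at most $n/(B-1)\le1/8$. Take $\mathbb F$ large enough. ∎

#### A.3.3 Proof of Corollary 6

Condition on the plans and the selected pair, and work on the lifted space. Let $r_t^a:=d\nu_t^a/d\tilde P$ and $\varphi_t:=d\omega_t/d\Pi$. The proof of Proposition 3 gives $\varphi_0=0$ and
$$r_t^a(y)=\frac1{g_a(y)+e_a(y)}\bigg[v(y)+\int K'(y\to dx)\,\frac{a(x,y)}{\mathrm{out}_a(x)}\int_1^{g_a(x)}\varphi_{t-1}(x,u)\,du\bigg],$$
$$\varphi_t(x,u)=\mathbb E\big[1_{G_{a_t}}(x,u)\,r_t^{a_t}(x)+1_{G_{a_t}^c}(x,u)\,\varphi_{t-1}(x,u)\big].$$
Since $v+\mathrm{in}_a\le g_a+e_a$, each right side is a mixture of $0$, $1$ and earlier quantities in this recursion. Following one randomly chosen term at a time, we can flip a coin with success probability $r=d\bar\nu/d\tilde P$ at any lifted state, using at most $T$ moves.

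Attach a fresh tree to each $X_i$ and flip this coin. Carry out step 4 of Algorithm 2 on $n$ independent batches to get $Y_1,\dots,Y_n$. Let $S_i=1$ if the coin and the $i$th batch both succeed, and $S_i=0$ otherwise. Set $Z_i=Y_i$ if $S_i=1$, and $Z_i=X_i$ otherwise.

On $\{S_i=1\}$, both $X_i$ and $Y_i$ are distributed according to the root marginal of $\beta\bar\nu/\kappa$. Hence $Z_i\sim P$, and $\mathbb P(S_i=0)=\varepsilon:=1-\beta\alpha/\kappa$.

Let $\bar f$ be the mean of $f$ at an accepted particle, or $0$ if $\alpha=0$. Then
$$f(Z_i)=\bar f+S_i\big(f(Y_i)-\bar f\big)+(1-S_i)\big(f(X_i)-\bar f\big).$$
Given the chain and all the $S_i$, the middle terms are independent and centred. They contribute at most $\mathrm{Var}_P(f)/n$ to the variance.

The last terms have second moment at most $\varepsilon$ and are conditionally independent given the chain. Their conditional means are a fixed function of $X_i$. By the spectral theorem, averaging a function over the chain multiplies its variance by at most $\min\{1,2t_{\rm rel}/n\}$, a factor which is at least $1/n$. The last terms therefore contribute at most $\varepsilon\min\{1,2t_{\rm rel}/n\}$.

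The conditional mean of the estimator is always $P(f)$, so we may remove the conditioning and apply (5). ∎

#### A.3.4 Proof of Corollary 7

*Part 1.* Take $B:=1+\lceil Mt_{\rm rel}/\varepsilon\rceil$, and for $U\in\mathcal U$ set
$$a_U(x,y):=1+\min\{(U(x)-U(y))_+,\,B-1\}.$$
The untruncated function $a(x,y):=1+(V(x)-V(y))_+$ satisfies $\mathrm{out}_a-\mathrm{in}_a=(I-K)V=w-1$. Under $P(dx)K(x\to dy)$,
$$\mathbb E[(a-1)^2]=\langle V,(I-K)V\rangle_P\le t_{\rm rel}\mathrm{Var}_P(w)\le Mt_{\rm rel}.$$
For the approximating $U$, the function $w+\mathrm{in}_{a_U}-g_{a_U}$ has mean zero and $L^1(P)$ norm at most $2\,\mathbb E|a_U-a|$. Hence
$$\delta(a_U)\le\mathbb E|a_U-a|\le2\varepsilon+\frac{Mt_{\rm rel}}{B-1}\le3\varepsilon .$$
Also $\ell^*(a_U)\le2\|g_{a_U}\|_{L^2(P)}\le2(2+\sqrt{Mt_{\rm rel}}+2\varepsilon)$. Apply Theorem 4 with $T=\lceil\sqrt{Mt_{\rm rel}}/\varepsilon\rceil$.

*Part 2.* The reversible kernel $K_\sigma:=(I+\sigma(I-K))^{-1}$ runs $K$ for a geometric number of steps with mean $\sigma$. On mean-zero functions,
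$$(I-K_\sigma)^{-1}=I+\sigma^{-1}(I-K)^{-1}.$$
Its relaxation time is therefore $1+t_{\rm rel}/\sigma\le2t_{\rm rel}/\sigma$, and its Poisson solution is $w-1+V/\sigma$.

A preliminary draw $X'\sim Q$ has $w(X')\ge\varepsilon$ with probability at least $1-\varepsilon$. Consider the computable functions $\theta w/w(X')-1+U/\sigma$, where $U\in\mathcal U$ and $\theta$ ranges over the multiples of $\varepsilon^2/M$ in $[0,M]$. On that event, one of them is within $2\varepsilon$ of the Poisson solution. Apply the argument of part 1 to $K_\sigma$ and this family. A round of $p$ calls to $K_\sigma$ lasts for the maximum of $p$ geometric variables, which has mean $O(\sigma\log(2p))$. ∎

## References

- Acciaio, B., Beiglböck, M., Penkner, F., Schachermayer, W. and Temme, J. (2013). A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.* 23.
- Amortila, P., Foster, D. J., Jiang, N., Sekhari, A. and Xie, T. (2024). Harnessing density ratios for online reinforcement learning. arXiv:2401.09681.
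- Anari, N., Chewi, S. and Vuong, T.-D. (2024). Fast parallel sampling under isoperimetry. *COLT*.
- Arbel, M., Matthews, A. and Doucet, A. (2021). Annealed flow transport Monte Carlo. *ICML*.
- Bengio, E., Jain, M., Korablyov, M., Precup, D. and Bengio, Y. (2021). Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*.
- Benjamini, I. and Peres, Y. (1994). Markov chains indexed by trees. *Ann. Probab.* 22.
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.
- Brockwell, A. E. (2006). Parallel Markov chain Monte Carlo simulation by pre-fetching. *J. Comput. Graph. Statist.* 15.
- Brunswic, L. (2026). Universality and convergence of generative flows. arXiv:2610.05490.
- Chen, F., Lovász, L. and Pak, I. (1999). Lifting Markov chains to speed up mixing. *STOC*.
- Dogariu, E. (2026). Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.
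- Foster, D. P. and Vohra, R. V. (1998). Asymptotic calibration. *Biometrika* 85.
- Hébert-Johnson, U., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Hird, M. and Maire, F. (2024). The occlusion process: improving sampler performance with parallel computation and variational approximation. arXiv:2411.11983.
- Lovász, L. and Winkler, P. (1998). Mixing times. In *Microsurveys in Discrete Probability*. AMS.
- Pozza, F. and Zanella, G. (2025). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.
- Pozza, F. and Zanella, G. (2026). Zeroth-order parallel sampling. arXiv:2601.19722.
- Rosenthal, J. S. (2000). Parallel computing and Monte Carlo algorithms. *Far East J. Theor. Stat.* 4.
- Wegman, M. N. and Carter, J. L. (1981). New hash functions and their use in authentication and set equality. *J. Comput. System Sci.* 22.
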